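# Ricci Curvature for the Rényi Entropy in Markov Chains, and Kazhdan's Property (T)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ricci curvature of a Markov chain defined by geodesic convexity of the Rényi entropy of order $m\in(1,2)$. We prove that a finitely generated group has a finitely supported symmetric random walk with uniformly positive curvature on all its $\sigma$-finite measure-preserving actions if, and only if, it has a fixed point property for $2$-convex, $p$-concave Banach lattices, where $p=2/(m-1)$. Such a walk exists for some $m<2$ exactly when the group has property (T). A family of finite connected graphs of bounded degree carries uniformly local walks with uniformly positive curvature of some order $m<2$ if, and only if, the graphs are expanders on which harmonic functions double their energy over a bounded distance. In both settings, a change of walk improves positivity to any bound below $m/2$ (for graphs, when $m$ is near $2$). On non-amenable graphs, non-zero first $\ell^p$-cohomology forces negative curvature.

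*Keywords and Phrases:* Markov Chain; Rényi Entropy; Ricci Curvature; Expander; Property (T).

*AMS 2020 Subject Classifications:* 60J27; 22D55; 49Q22; 46B42.

## 1. Introduction and Summary

A reversible Markov chain is the gradient flow of each of its convex entropies $H^\Phi$, in a geometry that changes with $\Phi$; see Maas (2011), Erbar & Maas (2014). In their Definition 9.1, Karatzas, Maas & Schachermayer (2020) use convexity of $H^\Phi$ along geodesics to define a curvature $\mathrm{Ricci}^\Phi$, and they derive an HWI inequality from any lower bound on it. We ask when this curvature can be positive for sparse chains. We take the Rényi entropies $\Phi_m(a)=(a^m-1)/(m-1)$ and write $\mathrm{Ricci}_m$.

The two ends of the scale are understood. For $m=2$ the curvature is the spectral gap, so all expanders are positively curved. The endpoint $m=1$ is the entropic curvature of Erbar & Maas (2012) and Mielke (2013). There, no family of bounded-degree expanders is even non-negatively curved (Kamtue, Liu, Münch & Peyerimhoff (2023), Section 7). Salez (2022) had proved this for the Ollivier and Bakry–Émery curvatures, answering a question of Milman and Naor. In between, Bochner-type computations are available for particular models; cf. Jüngel & Yue (2017).

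We show that for $1<m<2$ positive curvature is a rigidity property.

* **Groups.** Uniformly positive curvature of one random walk on all measure-preserving actions is equivalent to a fixed point property with exponent $p=2/(m-1)$ (Theorem 4.1). Having it for some $m<2$ is equivalent to property (T) (Theorem 4.2). On infinite spaces, curvature is defined by the Hessian inequality that characterizes it on finite ones.
* **Graphs.** With no symmetry assumed, Theorem 5.1 characterizes the bounded-degree families that carry local walks with uniformly positive curvature of some order $m<2$.
* **Dependence on the order.** Expanders can behave in three ways (Corollary 6.2). Large congruence quotients of $SL_2(\mathbb Z)$ are negatively curved at each order $m<2$. Those of $SL_3(\mathbb Z)$ carry positively curved walks at each order $m>1$. Quotients of cocompact lattices in $Sp(n,1)$ pass from one behavior to the other.

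The closest precedent is Ozawa's (2016) characterization of property (T) by a sum-of-squares identity, which can be read as a Bochner formula for $m=2$. Extracting a local inequality from a fixed point property by ultralimits follows Fisher & Margulis (2005) and de la Salle (2019). The skew product of subsection 4.2 is inspired by Marrakchi & de la Salle (2023). Harmonic representatives in $\ell^p$-cohomology are classical; see Gournay (2015).

*Preview:* Section 2 sets up the curvature. Section 3 builds a positively curved walk from a local smoothing inequality. Groups are treated in Section 4, general graphs in Section 5, and negative curvature and examples in Section 6.

## 2. The Setting

Fix $1<m<2$ and put
$$\alpha:=2-m,\qquad p:=\frac{2}{m-1},$$
so that $1/\alpha$ and $p/2$ are conjugate exponents. The weight function attached to $\Phi_m$ is
$$\Theta(a,b)=\frac{a-b}{\Phi_m'(a)-\Phi_m'(b)}=\frac1m\Big(\int_0^1\big((1-t)a+tb\big)^{-\alpha}dt\Big)^{-1}.$$
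As a harmonic mean of concave increasing functions, it is concave and increasing. It is homogeneous of degree $\alpha$, and comparison with $\Theta(a,0)$ and $\Theta(a,a)$ gives
$$\tfrac{m-1}{m}(a\vee b)^\alpha\le\Theta(a,b)\le\tfrac1m(a\vee b)^\alpha. \tag{2.1}$$

Let $\Gamma$ be a group with a finite symmetric generating set $S$ containing the identity. Put $B_r:=S^r$, and let $\sigma$ be the uniform distribution on $S$. A *$\Gamma$-space* is a $\sigma$-finite measure space $(\Omega,\lambda)$ with a measure-preserving right action of $\Gamma$. We write $(g\psi)(x):=\psi(xg)$, and $\zeta\psi:=\sum_g\zeta(g)\,g\psi$ for a probability measure $\zeta$ on $\Gamma$. Products of measures are convolutions. A *step distribution* is a symmetric probability measure whose support is finite and generates $\Gamma$.

A *walk* is a Markov operator $\Pi\psi(x)=\sum_y\pi(x,y)\psi(y)$ of one of two kinds:

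* $\Omega$ is finite or countable, $\lambda$ is counting measure, and $\pi$ is symmetric with at most $d$ non-zero entries in each row;
* $\Omega$ is a $\Gamma$-space, and $\Pi\psi=\mu\psi$ for a step distribution $\mu$ with at most $d$ atoms.

We set $\mathcal K:=\Pi-\mathrm I$, $T_t:=e^{t\mathcal K}$ and $\nabla\psi(x,y):=\psi(y)-\psi(x)$.

### 2.1 Ricci Curvature of Order $m$

With $\Theta$ and its derivatives evaluated at $(\rho(x),\rho(y))$, define
$$\mathcal A(\rho;\psi,\varphi):=\frac12\int\sum_y\pi(x,y)\,\Theta\,\nabla\psi\,\nabla\varphi\;\lambda(dx),\qquad \mathcal A(\rho,\psi):=\mathcal A(\rho;\psi,\psi),$$
$$\mathcal B(\rho,\psi):=\frac14\int\sum_y\pi(x,y)\big[\partial_1\Theta\,\mathcal K\rho(x)+\partial_2\Theta\,\mathcal K\rho(y)\big](\nabla\psi)^2\,\lambda(dx)-\mathcal A(\rho;\psi,\mathcal K\psi).$$

**Definition 2.1.** $\mathrm{Ricci}_m(\Pi)$ is the supremum of the numbers $\kappa$ such that
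$$\mathcal B(\rho,\psi)\ge\kappa\,\mathcal A(\rho,\psi) \tag{2.2}$$
for all $\psi\in L^2$ and all positive $\rho$ bounded away from $0$ and $\infty$.

For a finite irreducible chain, $\mathcal B$ is the Hessian of $H^{\Phi_m}$, and (2.2) is equivalent to $\kappa$-convexity of $H^{\Phi_m}$ along all constant-speed geodesics; see Section 4 of Erbar & Maas (2014), and cf. Theorem 4.5 of Erbar & Maas (2012). By homogeneity, the normalizations of $\rho$ and $\lambda$ play no role. Thus Definition 2.1 agrees there with that of Karatzas, Maas & Schachermayer.

It will be convenient to use
$$|\nabla\psi|_\Pi^2(x):=\sum_y\pi(x,y)\nabla\psi(x,y)^2,\qquad \mathcal D_\Pi(\rho,\psi):=\int\rho^\alpha|\nabla\psi|_\Pi^2\,d\lambda .$$
By (2.1) and symmetry,
$$\tfrac{1}{pm}\,\mathcal D_\Pi\le\mathcal A\le\tfrac1m\,\mathcal D_\Pi. \tag{2.3}$$

We also record a tail estimate. With $c_0:=(2d)^{1/\alpha}$ we have $d^k(t^k/k!)^\alpha\le2^{-k}e^{c_0t}$. For walks of the first kind, subadditivity of $a\mapsto a^\alpha$ then gives
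$$\sum_yT_t(x,y)^\alpha\le2^{1-R}e^{c_0t},\qquad R=0,1,2,\dots, \tag{2.4}$$
where the sum runs over the states that cannot be reached from $x$ in fewer than $R$ steps. For the second kind, $T_t\psi=\mu_t\psi$ with $\mu_t:=e^{-t}\sum_kt^k\mu^k/k!$, and likewise $\sum_g\mu_t(g)^\alpha\le 2e^{c_0t}$. In both cases $\int(T_t\rho)^\alpha d\lambda\le2e^{c_0t}\int\rho^\alpha d\lambda$.

### 2.2 A Necessary Condition and a Sufficient Condition

**Lemma 2.1. Gradient Estimate:** *If $\mathrm{Ricci}_m(\Pi)\ge\kappa$, then*
$$\mathcal D_\Pi(\rho,T_t\psi)\le p\,e^{-2\kappa t}\,\mathcal D_\Pi(T_t\rho,\psi)$$
*for all measurable $\rho\ge0$ and all measurable $\psi$ with $T_t|\psi|<\infty$ a.e.*

*Proof:* For $\rho,\psi$ as in Definition 2.1, the derivative of $s\mapsto\mathcal A(T_s\rho,T_{t-s}\psi)$ is $2\mathcal B(T_s\rho,T_{t-s}\psi)$. Gronwall's inequality and (2.3) give the claim. Passing to the limit from $\rho+\varepsilon$ extends it to bounded $\rho\ge0$.

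Suppose next that $\rho$ is bounded with support of finite measure, so that $(T_t\rho)^\alpha$ is integrable. We reach bounded $\psi$ by restricting it to increasing sets of finite measure, using Fatou's lemma on the left and dominated convergence on the right. We reach general $\psi$ by truncating its values, which does not increase $|\nabla\psi|_\Pi$. Monotone convergence then removes the restriction on $\rho$. ∎

**Lemma 2.2.** *Let $0<\varepsilon\le1$. If, for all $\rho\in L^\infty_+$ and $\psi\in L^2$,*
$$\mathcal D_\Pi(\rho,\Pi\psi)\le\frac{\varepsilon^2}{p}\,\mathcal D_\Pi(\rho+\Pi\rho,\psi), \tag{2.5}$$
*then $\mathrm{Ricci}_m(\Pi)\ge m/2-\varepsilon$.*

*Proof:* Write $\mathcal A=\mathcal A(\rho,\psi)$ and
$$\mathcal C:=\frac12\int\sum_y\pi(x,y)\big[\partial_1\Theta\,\Pi\rho(x)+\partial_2\Theta\,\Pi\rho(y)\big](\nabla\psi)^2\,\lambda(dx)\ge0 .$$
Euler's identity gives $\mathcal B=\frac m2\mathcal A+\frac12\mathcal C-\mathcal A(\rho;\psi,\Pi\psi)$. Concavity of $\Theta$ gives $\mathcal A(\rho+\Pi\rho,\psi)\le\mathcal A+\mathcal C$. By Cauchy–Schwarz, (2.3) and (2.5),
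$$\mathcal A(\rho;\psi,\Pi\psi)\le\varepsilon\sqrt{\mathcal A(\mathcal A+\mathcal C)}\le\varepsilon\,(\mathcal A+\mathcal C/2).\qquad∎$$

*Remark 2.1. The Ceiling $m/2$:* On $n\ge2$ states, an irreducible walk has $\mathrm{Ricci}_m\le\frac m2(1-n^{1-m})^{-1}$. Indeed, for $\kappa>0$ the HWI inequality of Karatzas, Maas & Schachermayer gives $2\kappa H^{\Phi_m}\le I^{\Phi_m}$, where $I^{\Phi_m}$ is the Fisher information. As the distribution tends to a point mass, $H^{\Phi_m}$ tends to $(n^{m-1}-1)/(m-1)$, while $I^{\Phi_m}\le mn^{m-1}/(m-1)$.

## 3. From Local Smoothing to Curvature

For any finitely supported probability measure $\zeta$ on $\Gamma$, put $|\nabla\psi|^2_\zeta:=\sum_g\zeta(g)(g\psi-\psi)^2$ and $\mathcal D_\zeta(\rho,\psi):=\int\rho^\alpha|\nabla\psi|_\zeta^2\,d\lambda$. We abbreviate $\mathcal D:=\mathcal D_\sigma$.

**Definition 3.1. Local Smoothing:** A class of $\Gamma$-spaces has *local smoothing of order $m$* if there are finitely supported probability measures $\xi,\nu$ such that
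$$\mathcal D(\rho,\xi\psi)\le\tfrac12\,\mathcal D(\nu\rho,\psi) \tag{3.1}$$
on every space of the class, for all $\rho\in L^\infty_+$ and $\psi\in L^2$.

Three different measures appear in (3.1): one defines the gradient, one averages $\psi$, and one averages $\rho$. In (2.5) a single measure must do all three jobs.

**Proposition 3.1.** *If a class of $\Gamma$-spaces has local smoothing of order $m$, then for every $\kappa<m/2$ there is a step distribution $\mu$, positive on $S$, with $\mathrm{Ricci}_m\ge\kappa$ throughout the class.*

**Lemma 3.2.** *For each probability measure $\zeta$ on $B_r$ there is a symmetric probability measure $\widehat\zeta$ on $B_r$ such that, on every $\Gamma$-space,*
$$\zeta\le(r+1)^2\,\widehat\zeta,\qquad \mathcal D_{\widehat\zeta}(\rho,\psi)\le|S|(r+1)^2\,\mathcal D(\widehat\zeta\rho,\psi).$$

*Proof:* Write each $g\in B_r$ as $s_1\cdots s_r$ and put $g_j:=s_1\cdots s_j$. Let $\widehat\zeta$ be the law of $g_i^{-1}g_j$, where $g\sim\zeta$ and $i,j$ are independent and uniform on $\{0,\dots,r\}$. This law is symmetric, and the event $\{i=0,\,j=r\}$ gives the first inequality. Telescoping along the word,
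$$(g_i^{-1}g_j\psi-\psi)^2\le r|S|\sum_{k=0}^rg_i^{-1}g_k|\nabla\psi|_\sigma^2 .$$
Averaging yields $|\nabla\psi|^2_{\widehat\zeta}\le|S|(r+1)^2\,\widehat\zeta|\nabla\psi|^2_\sigma$. Integrate against $\rho^\alpha$, and use symmetry and $\widehat\zeta(\rho^\alpha)\le(\widehat\zeta\rho)^\alpha$. ∎

### 3.1 The Proof of Proposition 3.1

Let $n\ge2$ and $\gamma:=2^{-n}$. We write $\lesssim$ for an inequality up to a factor $Cn^C$, with $C$ depending only on $S,\xi,\nu$. All measures below are supported in $B_{Cn}$, so each use of Lemma 3.2 costs only such a factor.

Let $\check\xi(g):=\xi(g^{-1})$, and put
$$\beta:=\check\xi^{\,n}\xi^n,\qquad \mu_0:=(1-\tfrac1n)\beta+\tfrac1n\sigma,\qquad \zeta:=\tfrac12\big(\sigma\check\xi^{\,n}+\check\xi^{\,n}\big).$$
Let $\omega$ be the symmetric measure that Lemma 3.2 associates with $\nu^n\widehat\zeta\,\widehat\mu_0$. Our step distribution is
$$\mu:=(1-\gamma)\mu_0+\gamma\omega .$$
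Set $\bar\rho:=\rho+\mu\rho$ and $M:=\mathcal D_\mu(\bar\rho,\psi)$. Since $\mu\ge\sigma/(2n)$ and $\mu\ge\gamma\omega$,
$$\mathcal D(\omega\rho,\psi)\le2n\gamma^{-\alpha}M. \tag{3.2}$$

Writing $sg\varphi-g\varphi=(sg\varphi-\varphi)-(g\varphi-\varphi)$, we see that $|\nabla\check\xi^{\,n}\varphi|_\sigma^2\le4|\nabla\varphi|^2_\zeta$ for any $\varphi$. Lemma 3.2 and $n$ applications of (3.1) therefore give
$$\begin{aligned}\mathcal D_{\mu_0}(\rho,\beta\psi)&\lesssim\mathcal D(\widehat\mu_0\rho,\check\xi^{\,n}\xi^n\psi)\lesssim\mathcal D(\widehat\zeta\,\widehat\mu_0\rho,\xi^n\psi)\\&\le\gamma\,\mathcal D(\nu^n\widehat\zeta\,\widehat\mu_0\rho,\psi)\lesssim\gamma\,\mathcal D(\omega\rho,\psi)\lesssim\gamma^{1-\alpha}M .\end{aligned} \tag{3.3}$$

We need one crude bound. If $\tau$ is a symmetric probability measure and $t\tau\le\mu$, then for any $f$,
$$t\,\mathcal D_\tau(\rho,f)\le2t\int\big(\rho^\alpha+(\tau\rho)^\alpha\big)f^2\,d\lambda\le4t^{1-\alpha}\int\bar\rho^{\,\alpha}f^2\,d\lambda. \tag{3.4}$$

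*The jumps of $\omega$.* We have $(\mu\psi-\psi)^2\le|\nabla\psi|^2_\mu$. By Lemma 3.2, (3.2) and (3.4),
$$\gamma\,\mathcal D_\omega(\rho,\mu\psi)\le2\gamma\,\mathcal D_\omega(\rho,\psi)+2\gamma\,\mathcal D_\omega(\rho,\mu\psi-\psi)\lesssim\gamma^{1-\alpha}M .$$

*The jumps of $\mu_0$.* Write $\mu=(1-\eta)\beta+\eta\mu'$, with $\mu'$ a probability measure and $\eta\le2/n$. Then $\mu\psi=(1-\eta)\beta\psi+\eta\psi+f$, where $f:=\eta(\mu'\psi-\psi)$ satisfies $f^2\le\eta|\nabla\psi|^2_\mu$. Using (3.4) with $\tau=\mu$ and $t=1$,
$$(1-\gamma)\,\mathcal D_{\mu_0}(\rho,\mu\psi)\le3\,\mathcal D_{\mu_0}(\rho,\beta\psi)+3\eta^2M+12\eta M .$$

Adding the two estimates and recalling (3.3), we obtain
$$\mathcal D_\mu(\rho,\mu\psi)\le\Big(Cn^C2^{-(1-\alpha)n}+\frac{30}{n}\Big)M .$$
Since $\alpha<1$, the bracket tends to zero, and Lemma 2.2 concludes the proof. ∎

*Remark 3.1. Orders Close to Two:* Put $w_R:=\max_{g\in B_R}gw$. Suppose that for some $R$ and some finitely supported $\xi$,
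$$\int w\,|\nabla\xi\psi|^2_\sigma\,d\lambda\le\frac14\int w_R\,|\nabla\psi|^2_\sigma\,d\lambda\qquad\text{for all }w\in L_+^\infty,\ \psi\in L^2. \tag{3.5}$$
Take $w=\rho^\alpha$ and $\nu$ uniform on $B_R$. Then $w_R\le|B_R|^\alpha(\nu\rho)^\alpha$, so (3.1) holds whenever $|B_R|^{2-m}\le2$.

## 4. Curvature and Fixed Points

Call a real Banach lattice $E$ a *$p$-lattice* if it is $2$-convex and $p$-concave with constants one. This means that, for all $f,h\in E$,
$$\big\|(f^2+h^2)^{1/2}\big\|^2\le\|f\|^2+\|h\|^2,\qquad \|f\|^p+\|h\|^p\le\big\|(|f|^p+|h|^p)^{1/p}\big\|^p. \tag{4.1}$$
Examples are the spaces $L^q$ with $2\le q\le p$. Every $p$-lattice is uniformly convex, since (4.1) gives
$$\big\|\tfrac{f+h}2\big\|^p+\big\|\tfrac{f-h}2\big\|^p\le\big\|\big(\tfrac{f^2+h^2}2\big)^{1/2}\big\|^p\le\big(\tfrac{\|f\|^2+\|h\|^2}2\big)^{p/2}.$$

**Definition 4.1.** The group $\Gamma$ has *property $(\mathrm F_p)$* if every affine action $g\cdot v=U_gv+b_g$ on a $p$-lattice, in which the $U_g$ are isometric lattice automorphisms, has a fixed point.

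**Theorem 4.1. Positive Curvature is a Fixed Point Property:** *Let $\Gamma$ be finitely generated, $1<m<2$ and $p=2/(m-1)$. The following are equivalent:*

1. *$\Gamma$ has property $(\mathrm F_p)$.*
2. *For some $\kappa>0$ there is a step distribution with $\mathrm{Ricci}_m\ge\kappa$ on every $\Gamma$-space.*
3. *For every $\kappa<m/2$ there is a step distribution with $\mathrm{Ricci}_m\ge\kappa$ on every $\Gamma$-space.*

**Theorem 4.2. Kazhdan Groups:** *A finitely generated group has property (T) if, and only if, these conditions hold for some $m\in(1,2)$. They then hold for all $m$ sufficiently close to $2$.*

Condition 3 clearly implies condition 2. We prove the remaining implications in turn.

### 4.1 From Fixed Points to Curvature

Assume $(\mathrm F_p)$. By Proposition 3.1, it suffices to show that the class of all $\Gamma$-spaces has local smoothing. Let $\mathcal P_R$ be the set of probability measures on $B_R$.

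*Step 1: There is $R$ such that each triple $(\Omega,\rho,\psi)$ satisfies (3.1) for some $\xi,\nu\in\mathcal P_R$.* If not, then for each $n$ some triple $(\Omega_n,\rho_n,\psi_n)$ violates (3.1) for all $\xi,\nu\in\mathcal P_n$. In particular $\mathcal D(\rho_n,\psi_n)>0$. After rescaling $\psi_n$,
$$\max_{\nu\in\mathcal P_n}\mathcal D(\nu\rho_n,\psi_n)=1,\qquad \mathcal D(\rho_n,\xi\psi_n)>\tfrac12\quad\text{for all }\xi\in\mathcal P_n. \tag{4.2}$$
Define lattice seminorms on $L^2(\Omega_n)$ by
$$N_{n,R}(f)^2:=\max_{\nu\in\mathcal P_R}\int(\nu\rho_n)^\alpha f^2\,d\lambda_n .$$
They clearly satisfy the first inequality in (4.1). For the second, Hölder's inequality gives, for $0\le a\le1$,
$$(a\nu\rho_n)^\alpha f^2+\big((1-a)\nu'\rho_n\big)^\alpha h^2\le\big((a\nu+(1-a)\nu')\rho_n\big)^\alpha\big(|f|^p+|h|^p\big)^{2/p}.$$
It remains to integrate, and to maximize over $\nu,\nu'$ and $a$. These seminorms also increase with $R$, and $N_{n,R}(gf)\le N_{n,R+r}(f)$ for $g\in B_r$.

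Fix a free ultrafilter $\mathcal U$. For a sequence $f=(f_n)$ put
$$\|f\|:=\lim_{R\to\infty}\ \lim_{n\to\mathcal U}N_{n,R}(f_n).$$
Take the sequences with $\|f\|<\infty$, divide by those with $\|f\|=0$, and complete. The result is a Banach lattice $E$, on which $\Gamma$ acts by isometric lattice automorphisms. The expressions in (4.1) are computed coordinatewise, because they can be approximated within $\varepsilon(|f|+|h|)$ by finite maxima of linear combinations of $f$ and $h$. Hence $E$ is a $p$-lattice.

By (4.2), the cocycle $b_g:=(g\psi_n-\psi_n)_n$ has finite norm for $g\in S$, and so for all $g$. The associated affine action has a fixed point $v_0$. The closed convex hull of the orbit $\{b_g\}$ is invariant. By uniform convexity it has a unique point nearest to $v_0$, and this point is also fixed. Approximating it, we find a finitely supported $\xi$ such that $v:=\sum_g\xi(g)b_g$ satisfies
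$$\sum_s\sigma(s)\|s\cdot v-v\|^2<\tfrac12 .$$
But $s\cdot v-v=(s\xi\psi_n-\xi\psi_n)_n$. Taking $R=0$ in the definition of the norm gives $\lim_{\mathcal U}\mathcal D(\rho_n,\xi\psi_n)<\frac12$, contradicting (4.2).

*Step 2: One pair $(\xi,\nu)$ serves all triples.* Each triple defines a continuous convex function
$$(\xi,\nu)\longmapsto\mathcal D(\rho,\xi\psi)-\tfrac12\mathcal D(\nu\rho,\psi)$$
on the compact convex set $\mathcal P_R\times\mathcal P_R$. By Step 1, its minimum is at most zero. A finite convex combination of such functions again comes from a triple, namely a disjoint union with rescaled measures. By the minimax theorem, any finitely many of them are simultaneously non-positive at some point. By compactness, so are all of them. ∎

### 4.2 From Curvature to Fixed Points

Assume condition 2, with step distribution $\mu$, and consider an action as in Definition 4.1. Put
$$\delta(v):=\Big(\sum_g\mu(g)(g\cdot v-v)^2\Big)^{1/2}\in E,\qquad v_t:=\sum_g\mu_t(g)\,b_g .$$
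The last series converges absolutely, since $\|b_g\|$ grows at most linearly in the word length. We shall prove
$$\|\delta(v_t)\|^2\le p\,e^{-2\kappa t}\,\|\delta(0)\|^2. \tag{4.3}$$
This suffices. Indeed, $\partial_tv_t=\sum_g\mu(g)(g\cdot v_t-v_t)$ has norm at most $\|\delta(v_t)\|$. So $v_t$ converges, and its limit is fixed by the support of $\mu$.

*Step 1: Representation by functions.* We may replace $E$ by the closed sublattice generated by the $b_g$. This is invariant, separable and reflexive, hence order continuous with a weak unit. By Theorem 1.b.14 of Lindenstrauss & Tzafriri (1979), such a lattice is an ideal of $L^1(\Omega,\lambda)$ containing $L^\infty$ densely, for a probability space that we may take to be standard.

Each $U_g$ permutes the bands $\mathbf 1_AE$, and so induces an automorphism of the measure algebra. As $\Gamma$ is countable, after discarding a null set we have a non-singular right action with
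$$(U_gf)(x)=c_g(x)f(xg),\qquad c_g:=U_g\mathbf 1>0 .$$
Define $J_g$ by $\int J_g(x)F(xg)\lambda(dx)=\int F\,d\lambda$ for all $F\ge0$. Both $c$ and $J$ are multiplicative cocycles, and $b_{gh}(x)=b_g(x)+c_g(x)b_h(xg)$.

*Step 2: Weights.* Let $\mathcal W$ be the set of $w\ge0$ with $\int wf^2d\lambda\le\|f\|^2$ for all $f\in E$. By $2$-convexity, $h\mapsto\||h|^{1/2}\|^2$ is an order continuous lattice norm. Its positive functionals are therefore integrals, and Hahn–Banach gives
$$\|f\|^2=\sup_{w\in\mathcal W}\int wf^2\,d\lambda. \tag{4.4}$$
Fix $w\in\mathcal W$. The function $w_g(x):=J_g(x)c_g(x)^{-2}w(xg)$ belongs to $\mathcal W$, because $\int w_g(U_gf)^2d\lambda=\int wf^2d\lambda$. We claim that also
$$W:=\Big(\sum_g\mu_t(g)\,w_g^{1/\alpha}\Big)^\alpha\in\mathcal W. \tag{4.5}$$
By monotone convergence we may restrict the sum to finitely many $g$. Put $f_g:=\big(\mu_t(g)(w_g/W)^{1/\alpha}\big)^{1/p}|f|$ where $W>0$, and $f_g:=0$ elsewhere. Then $\sum_gf_g^p\le|f|^p$ and $Wf^2=\sum_g\mu_t(g)^\alpha w_gf_g^2$. By Hölder's inequality and $p$-concavity,
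$$\int Wf^2d\lambda\le\sum_g\mu_t(g)^\alpha\|f_g\|^2\le\Big(\sum_g\|f_g\|^p\Big)^{2/p}\le\|f\|^2 .$$

*Step 3: Turning the cocycle into a gradient.* Let $\Gamma$ act on $\Omega\times\mathbb R^3$ by
$$(x,r,s,z)g:=\big(xg,\ r-\log J_g(x),\ s+\log c_g(x),\ z+e^sb_g(x)\big).$$
This action preserves $e^r\lambda(dx)\,dr\,ds\,dz$, so we have a $\Gamma$-space. For $\psi(x,r,s,z):=z$ we have $T_t|\psi|<\infty$ a.e., $T_t\psi=z+e^sv_t(x)$, and
$$|\nabla\psi|_\mu=e^s\delta(0)(x),\qquad|\nabla T_t\psi|_\mu=e^s\delta(v_t)(x).$$

Take the box $F:=[-k,k]^2\times[-e^{2k},e^{2k}]$, and define $\rho$ by $\rho^\alpha:=e^{-r-2s}w(x)\mathbf 1_F(r,s,z)$. Then $(g\rho)^\alpha=e^{-r-2s}w_g(x)\mathbf 1_{F_{x,g}}$, where $F_{x,g}$ is the preimage of $F$ under the volume-preserving map of $\mathbb R^3$ displayed above. Hence
$$(T_t\rho)^\alpha\le e^{-r-2s}\Big(W\mathbf 1_F+\sum_g\mu_t(g)^\alpha w_g\mathbf 1_{F_{x,g}\setminus F}\Big).$$
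Apply Lemma 2.1 and divide by the volume $|F|$:
$$\int w\,\delta(v_t)^2d\lambda\le p\,e^{-2\kappa t}\int\Big(W+\sum_g\mu_t(g)^\alpha w_g\frac{|F_{x,g}\setminus F|}{|F|}\Big)\delta(0)^2\,d\lambda .$$
Each fraction is at most one. For fixed $x,g$ it tends to zero as $k\to\infty$, since the shifts in $r,s$ are constant and the shift in $z$ is $O(e^k)$. As $w_g\in\mathcal W$ and $\sum_g\mu_t(g)^\alpha<\infty$, dominated convergence removes the sum. Now (4.5) and (4.4) give (4.3). This completes the proof of Theorem 4.1. ∎

### 4.3 The Proof of Theorem 4.2

By the Delorme–Guichardet theorem, a countable group has property (T) exactly when all its affine isometric actions on real Hilbert spaces have fixed points; see Bekka, de la Harpe & Valette (2008).

Assume (T). Repeat subsection 4.1 with (3.5) in place of (3.1), using triples $(\Omega_n,w_n,\psi_n)$ and the seminorms $N_{n,R}(f)^2:=\int(w_n)_Rf^2d\lambda_n$. These increase with $R$, have the same translation bound, and satisfy the parallelogram law. So $E$ is now a Hilbert space, and the required fixed point exists. Step 2 needs only convexity in $\xi$. We obtain (3.5) on all $\Gamma$-spaces. Remark 3.1 and Proposition 3.1 give condition 3 for all $m$ near $2$.

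Conversely, assume $(\mathrm F_p)$. Every orthogonal representation embeds in the representation on $L^2$ of its Gaussian action. There $\Gamma$ acts by isometric lattice automorphisms, and $L^2$ is a $p$-lattice. So every cocycle into a Hilbert space is bounded, and the corresponding affine action has a fixed point. ∎

*Remark 4.1.* Property $(\mathrm F_p)$ implies the fixed point property for $L^p$ of Bader, Furman, Gelander & Monod (2007). Indeed, linear isometries of $L^p$ are weighted composition operators, and their signs can be absorbed by passing to $\Omega\times\{\pm1\}$. We do not decide whether the converse holds. Also, our proof gives no bound on the support of $\mu$, which depends on $m$ and $\kappa$.

## 5. Arbitrary Graphs of Bounded Degree

Let $\mathcal G$ be a family of finite connected graphs with degrees at most $d$. For a set $A$ of vertices, let $A^R$ be its $R$-neighborhood, and put
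$$\mathcal E_A(\psi):=\sum_{x\in A}\sum_{y\sim x}\nabla\psi(x,y)^2 .$$
We omit the subscript when $A$ is the whole graph. Harmonicity and spectral gaps refer to the graph Laplacian. By *local walks* on $\mathcal G$ we mean a symmetric stochastic matrix on each graph such that, for one integer $r$, we have $\pi(x,y)\ge1/r$ when $x\sim y$, and $\pi(x,y)=0$ when $\mathrm{dist}(x,y)>r$.

**Theorem 5.1. Which Expanders Can Be Positively Curved:** *The following are equivalent:*

1. *For some $m\in(1,2)$ and $\kappa>0$, the family $\mathcal G$ carries local walks with $\mathrm{Ricci}_m\ge\kappa$.*
2. *The spectral gaps in $\mathcal G$ are bounded away from zero, and there is $R$ such that, in every graph of $\mathcal G$ and for every set $A$,*
$$\mathcal E_{A^R}(h)\ge2\,\mathcal E_A(h)\qquad\text{whenever $h$ is harmonic on }A^R. \tag{5.1}$$
3. *For all $m<2$ sufficiently close to $2$ and all $\kappa<m/2$, the family $\mathcal G$ carries local walks with $\mathrm{Ricci}_m\ge\kappa$.*

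The main difficulty is that Lemma 2.1 has infinite range, whereas (5.1) assumes nothing about $h$ outside $A^R$. The next result bridges this gap.

**Proposition 5.2.** *Assume condition 1. For each $\theta>0$ there are $R$ and, on each graph of $\mathcal G$, a Markov kernel $\xi$ of range at most $R$, such that $\mathcal E_A(\xi\psi)\le\theta\,\mathcal E_{A^R}(\psi)$ for all $A$ and $\psi$.*

*Proof:* Constants $C$ depend only on $d,r,m$. Take a large integer $t$ and put
$$n:=t^2,\qquad M:=t^{n/2},\qquad\varepsilon:=t^{-n/4},\qquad\xi:=\mathbb E\big[\Pi^{N\wedge n}\big],$$
where $N$ is Poisson with mean $t$. Note that $\mathbb P(N>n)\le(e/t)^n$.

Let $o(x)$ be the maximum of $|\psi(z)-\psi(x)|$ over $\mathrm{dist}(x,z)\le rn+1$. Points with $o(x)=0$ contribute nothing to $\mathcal E_A(\xi\psi)$. For $k\in\mathbb Z$ let $A_k:=\{x\in A:2^{k-1}<o(x)\le2^k\}$. Summing along paths,
$$Z:=\sum_k4^k|A_k|\le e^{Cn}\,\mathcal E_{A^{rn}}(\psi).$$

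We replace $\psi$ by the bounded functions $\Psi_k:=M2^k\exp\big(\mathrm i\psi/(M2^k)\big)$. For $x\in A_k$ and $y\sim x$, Taylor expansion at $\psi(x)$ gives
$$|\nabla\xi\psi(x,y)|\le|\nabla\xi\Psi_k(x,y)|+2^k/M .$$
Moreover $|T_t\Psi_k-\xi\Psi_k|\le2M2^k(e/t)^n$ everywhere. For large $t$, therefore,
$$|\nabla\xi\psi(x,y)|\le|\nabla T_t\Psi_k(x,y)|+\varepsilon2^k .$$
Apply Lemma 2.1 with $\rho=\mathbf 1_{A_k}$ to the real and imaginary parts of $\Psi_k$. With $u:=|\nabla\psi|_\Pi$, we get
$$\mathcal E_A(\xi\psi)\le C\varepsilon^2Z+Ce^{-2\kappa t}\sum_{z,k}\big(T_t\mathbf 1_{A_k}(z)\big)^\alpha\min\{u(z)^2,\,4M^24^k\}.$$

Split the last sum into three parts.

* By (2.4), we can choose $R\ge rn$, depending only on $t,d,r,m$, so that the terms with $z\notin A^R$ total at most $\varepsilon^2Z$.
* Again by (2.4), the terms with $u(z)<\varepsilon2^k$ total at most $2e^{Ct}\varepsilon^2Z$.
* In the remaining terms, $z\in A^R$ and $2^k\le u(z)/\varepsilon$. Bound $T_t\mathbf 1_{A_k}$ by one. The sum over $k$ is then at most $C\log(M/\varepsilon)\,u(z)^2$, so these terms total at most $Ct^3\mathcal E_{A^{R+r}}(\psi)$.

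Altogether,
$$\mathcal E_A(\xi\psi)\le C\big(\varepsilon^2e^{Cn}+t^3e^{-2\kappa t}\big)\,\mathcal E_{A^{R+r}}(\psi),$$
and the bracket tends to zero as $t\to\infty$. ∎

### 5.1 The Proof of Theorem 5.1

*1 implies 2.* With $\rho\equiv1$, inequality (2.2) says that $\Pi$ has spectral gap at least $\kappa$. Its Dirichlet form is at most $C\mathcal E$, so the graphs have a uniform gap.

Take $\xi,R$ from Proposition 5.2 with $\theta=1/16$. Let $h$ be harmonic on $A^{j+R}$, and put
$$\mathcal E_*:=\mathcal E_{A^{j+R}}(h),\qquad f:=h-\xi h,\qquad\chi:=\big(1-\mathrm{dist}(\cdot,A)/j\big)^+ .$$
Summing along paths gives $\sum_{A^j}f^2\le C'\mathcal E_*$, with $C'$ depending only on $d,R$. Harmonicity gives $\sum\nabla h\,\nabla(\chi f)=0$, the sum being over oriented edges $(x,y)$. Since $\nabla(\chi f)=\chi(x)\nabla f+f(y)\nabla\chi$,
$$\mathcal E_A(h)\le\sum\chi(x)(\nabla h)^2=\sum\chi(x)\nabla h\,\nabla\xi h-\sum f(y)\nabla\chi\,\nabla h\le\Big(\frac14+\frac{\sqrt{dC'}}j\Big)\mathcal E_* .$$
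For $j\ge4\sqrt{dC'}$ this is (5.1), with radius $j+R$.

*2 implies 3.* Color the edges of each graph properly with $2d$ colors. Each color defines an involution of the vertices. The graphs thus become $\Gamma$-spaces for the free product $\Gamma$ of $2d$ groups of order two, with $S$ consisting of the involutions and the identity. The operator $\sigma$ is then a lazy walk that crosses each edge with probability $1/(2d+1)$. The spectral gap gives $\mathcal E(\sigma\psi)\le q\,\mathcal E(\psi)$, with a uniform $q<1$.

Fix $A$, $\psi$ and a multiple $n$ of $R$. Restrict $\nabla\psi$ to the edges meeting $A^n$, and let $\nabla\psi_1$ be the orthogonal projection of this restriction onto the gradients. Then $\mathcal E(\psi_1)\le2\mathcal E_{A^n}(\psi)$. The projection preserves divergence, so $h:=\psi-\psi_1$ is harmonic on $A^n$. Also $\mathcal E_{A^n}(h)\le6\,\mathcal E_{A^n}(\psi)$, and $\sigma^nh=h$ on $A^1$. Iterating (5.1),
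$$\mathcal E_A(\sigma^n\psi)\le2\,\mathcal E(\sigma^n\psi_1)+2\,\mathcal E_A(h)\le\big(4q^n+12\cdot2^{-n/R}\big)\,\mathcal E_{A^n}(\psi).$$
Choose $n$ so that the bracket is at most $1/4$. Integrating over the level sets $A=\{w>a\}$ gives (3.5), with $\xi=\sigma^n$ and radius $n$. Remark 3.1 and Proposition 3.1 now supply the walks. They are local, because $\mu$ is finitely supported and positive on $S$.

Finally, 3 implies 1 trivially. ∎

## 6. Negative Curvature, and Examples

A walk on a countable set has *non-zero first $\ell^p$-cohomology* if there is a function $f\notin\ell^p+\mathbb R$ with $|\nabla f|_\Pi\in\ell^p$. For a group acting on itself, this does not depend on the step distribution.

**Theorem 6.1. An Obstruction:** *Let $1<m<2$ and $p=2/(m-1)$. Consider an irreducible walk on a countably infinite set, with $\langle f,-\mathcal Kf\rangle\ge\gamma\|f\|_2^2$ on $\ell^2$ for some $\gamma>0$, and with non-zero first $\ell^p$-cohomology. There are $c>0$ and a finite set $F$ of states such that $\mathrm{Ricci}_m\le-c$ for every walk on a finite set that contains a copy of $F$ with the same transition probabilities.*

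*Proof:* Take $f$ as in the definition, so that $\mathcal Kf\in\ell^p$. By interpolation, $\|T_t\|_{p\to p}\le e^{-2\gamma t/p}$. Hence
$$h:=f+\int_0^\infty T_t\mathcal Kf\,dt$$
differs from $f$ by an element of $\ell^p$. It is non-constant, with $\mathcal Kh=0$ and $|\nabla h|_\Pi\in\ell^p$. Since $\Pi^k|h|\le|h|+k\sup|\nabla h|_\Pi$, we have $T_t|h|<\infty$ and $T_th=h$.

If $\mathrm{Ricci}_m(\Pi)\ge0$, Lemma 2.1 with $\rho=\mathbf 1_{\{x\}}$ gives
$$|\nabla h|^2_\Pi(x)\le p\sum_yT_t(x,y)^\alpha\,|\nabla h|_\Pi^2(y).$$
The functions $T_t(x,\cdot)^\alpha$ are unit vectors of $\ell^{1/\alpha}$. They tend to zero pointwise, hence weakly, and $|\nabla h|_\Pi^2$ lies in the dual space $\ell^{p/2}$. So $h$ is constant, a contradiction.

Consequently $\mathcal B(\rho,\psi)<0$ for some pair $(\rho,\psi)$. By continuity in $\psi$, we may take $\psi$ finitely supported. Both $\mathcal A$ and $\mathcal B$ then involve only the states within two steps of its support. Let $F$ be this set, and transplant the pair. ∎

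**Corollary 6.2. Three Kinds of Expanders:**

1. *Let $n\ge3$, $1<m<2$ and $\kappa<m/2$. One step distribution on $SL_n(\mathbb Z)$ gives $\mathrm{Ricci}_m\ge\kappa$ on $SL_n(\mathbb Z/N\mathbb Z)$ for all $N$.*
2. *Let $1<m<2$. For every step distribution on $SL_2(\mathbb Z)$, the walks on $SL_2(\mathbb Z/N\mathbb Z)$ have $\limsup_N\mathrm{Ricci}_m<0$. The same holds for simple random walk on $d$-regular graphs, with $d\ge3$ fixed, whose girth tends to infinity.*
3. *Let $\Gamma$ be a cocompact lattice in $Sp(n,1)$, $n\ge2$, and let $\Gamma_i$ be decreasing normal subgroups of finite index with trivial intersection. For $m$ close to $2$ and $\kappa<m/2$, some step distribution gives $\mathrm{Ricci}_m\ge\kappa$ on all $\Gamma/\Gamma_i$. For $1<m<1+1/(2n+1)$, every step distribution gives $\limsup_i\mathrm{Ricci}_m<0$.*

*Proof:* For 1, we use Theorem B of de Laat & de la Salle (2023), which extends Oppenheim (2023). It states that every affine isometric action on a uniformly convex Banach space, of a lattice in a connected simple Lie group with finite center and real rank at least two, has a fixed point. So $SL_n(\mathbb Z)$ has $(\mathrm F_p)$ for all $p$, and Theorem 4.1 applies.

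For 2, both $SL_2(\mathbb Z)$ and the regular tree are non-amenable. Each contains an infinite set with infinite complement and finite boundary. Its indicator shows that the first $\ell^p$-cohomology is non-zero for every $p$. Any finite set $F$ is eventually copied into the finite graphs, so Theorem 6.1 applies.

For 3, the group $\Gamma$ has property (T) by Kostant's theorem (see Bekka, de la Harpe & Valette (2008)), and Theorem 4.2 gives the first claim. It is non-amenable, and its first $\ell^p$-cohomology is non-zero for $p>4n+2$; see Pansu (1989), Bourdon & Pajot (2003). Theorem 6.1 gives the second claim. ∎

*Remark 6.1. The Critical Order:* A $p$-lattice is also a $p'$-lattice for $p'>p$. By Theorem 4.1, each finitely generated group therefore has a critical order $m_c\in[1,2]$: within $(1,2)$, the conditions of that theorem hold above $m_c$ and fail below it. We have shown that $m_c<2$ exactly for Kazhdan groups, and that $m_c=1$ for $SL_n(\mathbb Z)$ with $n\ge3$. For cocompact lattices in $Sp(n,1)$, $n\ge2$, we have $1+1/(2n+1)\le m_c<2$; the exact value is not determined here.
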